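# A market-equilibrium approach to context-tree weighting under transaction costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether context-tree weighting of portfolios survives transaction costs. A commission paid at a change of context couples two regions, so the wealth of a partition no longer factors over the tree. We show that the weighted wealth of all partitions becomes NP-hard to approximate, even within a factor exponential in the number of periods. Nevertheless, we construct a sequential algorithm that earns at least this weighted wealth on every sequence, in time polynomial in the tree depth per period. It charges each cost to individual nodes through the equilibrium prices of a linear market. The method applies to arbitrary switching costs and to any Bayesian mixture that can be computed without costs. For proportional commissions, the complexity is linear in the depth up to a logarithmic factor, and the regret against piecewise constant rebalanced portfolios is logarithmic, however often the context changes. In contrast, under a standard cryptographic assumption, no efficient algorithm competes with partitions that avoid commissions through rebalancing thresholds.

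*Keywords:* Universal portfolio, Context-tree, Transaction costs, Switching costs, Market equilibrium

## 1. Introduction

In this paper, we study sequential investment in $m$ stocks when every trade carries a commission. In period $t$, an investor holds a portfolio $b[t]$ in the simplex $\mathcal B$ and then observes the price relatives $x[t]\in\mathbb R_+^m$. No stochastic assumptions are made. The investor competes with strategies that partition $\mathbb R_+^m$ into regions and choose a portfolio according to the region containing $x[t-1]$. The regret against a strategy is the amount by which its log wealth exceeds the investor's.

Kozat, Singer and Bean [1] represented such partitions on a context-tree of depth $D$. Without commissions, the wealth of a partition is a product with one factor per region. Context-tree weighting [2] therefore combines doubly exponentially many partitions using $O(D)$ node updates per period. Its regret against a partition with $K$ regions is at most $(2K-1)\ln 2$.

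With commissions, the cost of a change of context depends on the region being left and on the region being entered. Theorem 4 of [1] asserts the same regret and complexity in this case. However, its outlined proof charges each node only for trades along that node's own subsequence of observations, and we show in Section 3 that the resulting algorithm can have linear regret. Theorem 5 of [1], which concerns piecewise constant rebalanced portfolios (PCRPs), includes a penalty for each change of region, and this penalty can also grow linearly. We are led to the following question: *can the guarantee of tree weighting be attained efficiently once costs have destroyed the factorization behind it?*

We show that it can, although the weighted wealth itself is intractable. We replace each cost involving a pair of nodes by a product of two multipliers, one for each node. This restores the factorization, but the multipliers must meet two opposing requirements. They must never charge a partition more than it really pays, and together they must cover the investor's own transfers. These requirements turn out to be exactly the equilibrium conditions of a linear exchange market, so they can always be met.

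Universal portfolios with side information were introduced in [3] and extended to continuous side information in [4], in both cases without costs. Blum and Kalai [5] treated commissions for a single constant rebalanced portfolio. The closest work after [1] is that of Bean and Singer [6], who combined [3] and [5] and obtained sublinear regret bounds and factor graph representations. There the side information is given, whereas here the partition that generates it is chosen in hindsight. Commission-aware ensembles [7] and methods for losses with memory [8] work with an explicit list of experts, which is too long in our setting. That an online algorithm can compete with an NP-hard benchmark is known from online max-cut and local learning [9,10], with regret of order $\sqrt n$ over $n$ periods. Our regret against the partitions does not grow with $n$. We know of no earlier algorithm that is polynomial in $D$ and has sublinear regret against them under commissions.

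Several ingredients come from elsewhere. Bounding pairwise terms by single-variable terms is the idea behind dual relaxations of graphical models [11]. Shadow prices within the bid–ask spread are standard in finance [12,13]. The equilibria we use are those of Eisenberg and Gale [14,15], computed by the algorithms of [16,17]. Our last theorem follows the cryptographic approach of [18]; a related hardness result for policies with state appears in [19].

We start in Section 2.1 with the hardness of the weighted wealth. Section 2.2 treats arbitrary switching costs, Section 2.3 proportional commissions, and Section 2.4 threshold rebalancing. The algorithm is described in Section 2.5 and illustrated in Section 3. Proofs are given in the appendices.

## 2. Context-tree portfolios with transaction costs

### 2.1. The weighted wealth

Selling one dollar of a stock yields $1-c_{\rm sell}>0$, and buying one dollar costs $1+c_{\rm buy}$. We put
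$$Y=[1-c_{\rm sell},\,1+c_{\rm buy}]^m,\qquad \lambda=\frac{1+c_{\rm buy}}{1-c_{\rm sell}},$$
and assume $\lambda>1$. Dollar holdings $h'$ are *affordable* from holdings $h$ if the sales pay for the purchases, i.e., if $y^Th'\le y^Th$ for all $y\in Y$. Rebalancing $h$ to the portfolio $b$ therefore leaves the wealth
$$\kappa(h,b)=\min_{y\in Y}\frac{y^Th}{y^Tb}.\tag{1}$$
Writing $\circ$ for the entrywise product, a sequence of portfolios that starts with one dollar in $b[1]$ achieves
$$W_n=b[n]^Tx[n]\prod_{t<n}\kappa\big(b[t]\circ x[t],\,b[t+1]\big).\tag{2}$$

The leaves of a full binary tree of depth $D$ partition $\mathbb R_+^m$, and each inner node represents the union of the leaves below it. The *context* of period $t$ is the leaf containing $x[t-1]$, where $x[0]$ is given. Each node $\rho$ on the path from the root to this leaf proposes a portfolio $b_\rho[t]$, which may depend arbitrarily on past observations.

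A *partition* $\mathcal P$ is a set of nodes meeting every root-to-leaf path exactly once, and we write $K=|\mathcal P|$. It follows the proposal of its node on the current path and achieves the wealth $W_n(\mathcal P)$ given by (2). Let $C(\mathcal P)\le 2K-1$ count the nodes of depth less than $D$ that lie in or above $\mathcal P$. The weights $2^{-C(\mathcal P)}$ sum to one [2], and the *weighted wealth* is
$$\bar W_n=\sum_{\mathcal P}2^{-C(\mathcal P)}\,W_n(\mathcal P).\tag{3}$$

**Theorem 1.** *Fix $m=2$ and rational commissions with $\lambda>1$. Given the full tree, the observations and the proposals, it is NP-hard to approximate either $\bar W_n$ or $\max_{\mathcal P}W_n(\mathcal P)$ within a factor $\lambda^{n/1000}$.*

The proof is given in Appendix A. Unless P = NP, no correction of the tree recursion can compute (3), even in time polynomial in the size of the whole tree.

### 2.2. Arbitrary switching costs

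We next consider a more general problem. In period $t$ there is a finite set $U_t$ of actions. A dollar staked on $u\in U_t$ becomes $r_t(u)\ge0$ dollars. A dollar then moved from $u$ to $v\in U_{t+1}$ arrives as $A_t(u,v)>0$ dollars. The factors $A_t$ need not satisfy any convexity, symmetry or triangle inequality.

A finite class of policies has a prior $\pi$. Policy $P$ takes action $P[t]$ in period $t$ and achieves
$$W_n(P)=\prod_{t\le n}r_t(P[t])\prod_{t<n}A_t(P[t],P[t+1]).\tag{4}$$
The investor starts with one dollar and may divide money among actions. After period $t$, the investor learns $r_t$, $A_t$ and the policies' next actions, and then makes transfers. We write $\tilde W_n$ for the investor's wealth after period $n$.

Commissions are a special case. If action $u$ holds the portfolio $b_u[t]$, we take
$$r_t(u)=b_u[t]^Tx[t],\qquad \hat b_u[t]=\frac{b_u[t]\circ x[t]}{r_t(u)},\qquad A_t(u,v)=\kappa(\hat b_u[t],b_v[t+1]),$$
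where $\hat b_u[t]$ is any portfolio if $r_t(u)=0$. Sums of affordable trades are affordable, so pooling the stakes into a single portfolio can only help.

A *weighting routine* is an implementation of the ordinary, cost-free mixture. After being updated with arbitrary nonnegative gains $g_1,\dots,g_{t-1}$, it returns
$$\sum_{P:\,P[t]=u}\pi(P)\prod_{s<t}g_s(P[s])\qquad\text{for each }u\in U_t.$$

**Theorem 2.** *From any weighting routine, we can construct a sequential algorithm such that, for all gains, all switching factors and all $n$,*
$$\tilde W_n\ge\sum_P\pi(P)\,W_n(P).$$
*In period $t$ it makes $|U_t|$ trial updates and one actual update of the routine, and a number of further operations polynomial in $|U_t|+|U_{t+1}|$.*

The proof is given in Appendix B. The theorem applies, for example, to the model classes of [20], in which the way a context is split is also chosen in hindsight. For a context-tree, the actions are the nodes on the current path, and the construction simplifies.

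**Theorem 3.** *For a context-tree with arbitrary gains and switching factors, we can construct a sequential algorithm using $O(D^4\ln(D+1))$ operations per period such that $\tilde W_n\ge\bar W_n$ for all $n$. In particular, for every partition,*
$$\ln\tilde W_n\ge\ln W_n(\mathcal P)-(2K-1)\ln2.\tag{5}$$

The proof is given in Appendix C. There is no conflict with Theorem 1, since the algorithm's wealth is only an upper bound on $\bar W_n$. Throughout, we count operations on real numbers, and we treat the contexts, the proposals and the factors $A_t$ of this section as inputs.

### 2.3. Proportional commissions

For commissions, it suffices to price the $m$ stocks instead of the nodes.

**Theorem 4.** *For any $\epsilon\in(0,1]$, we can construct a sequential portfolio whose wealth after commissions satisfies $\tilde W_n\ge e^{-\epsilon}\bar W_n$ for all observations, all proposals and all $n$. It uses*
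$$O\big(m^3(D+m)\ln(m\lambda t/\epsilon)\big)$$
*operations in period $t$. With $\epsilon=1/(D+2)$ and a change of the initial weights, it satisfies (5).*

This establishes the inequality asserted in Theorem 4 of [1], with a different algorithm and an extra logarithmic factor in the complexity.

We next let the portfolios be chosen in hindsight as well. A PCRP uses fixed portfolios $B=(b_1,\dots,b_K)$ in the regions of $\mathcal P$, and we write $W_n(B,\mathcal P)$ for its wealth after commissions.

**Theorem 5.** *Fix $m$ and $\lambda$. For any horizon $n_0\ge2$, we can construct a sequential portfolio using $O(Dn_0^{m-1}\ln n_0)$ operations per period such that, for all observations, all $n\le n_0$, all $\mathcal P$ and all $B$,*
$$\ln\tilde W_n\ge\ln W_n(B,\mathcal P)-K(m-1)\ln\Big(\frac{\lambda n}{K}+1\Big)-4K.\tag{6}$$

Theorems 4 and 5 are proved in Appendix D. The bound (6) has no term for the number of region changes. Although commissions couple all $K(m-1)$ parameters of the PCRP, the exponent in the complexity is that of a single universal portfolio.

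### 2.4. Threshold rebalancing

Section 3 of [1] suggests reducing commissions by trading only when the proposed change exceeds a threshold. We show that the resulting competition class is much harder.

Let $m=2$, and identify a portfolio with its fraction $\theta$ in the first stock. Each node $\rho$ has a fixed target $b_\rho$ and a fixed threshold $\tau_\rho$. A *thresholded partition* starts at $\theta=1/2$. When it uses node $\rho$, it rebalances to $b_\rho$ if $|\theta-b_\rho|\ge\tau_\rho$, and otherwise does not trade. Dividing the initial dollar among all partitions still gives (5), so any obstacle is computational.

We assume that there is a pseudorandom family of Boolean functions $F_z(\omega)$ computed by branching programs in $(z,\omega)$ that can be constructed in polynomial time. This follows from the decisional Diffie–Hellman assumption. The functions of [21], with a preprocessed key, have circuits of logarithmic depth, and such circuits have branching programs of polynomial size [22].

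**Theorem 6.** *Let $\lambda\le1.1$ and $a,\delta>0$. Under this assumption, no randomized polynomial-time portfolio algorithm has, on every input and with probability at least $2/3$, regret at most $\ell^an^{1-\delta}$ against the best thresholded partition. Here $\ell$ is the description length of the full tree with its targets and thresholds.*

The proof is given in Appendix E.

### 2.5. Algorithmic description

We describe the algorithms of Theorems 3–5 together by allowing each node $M$ candidate strategies, with $M=1$ in Theorems 3 and 4. An action is a node together with one of its candidates. A policy is a partition with one candidate per region, and has prior $2^{-C(\mathcal P)}M^{-K}$.

Each action has a weight $a(u)$, initially $1/M$. Let $a(\rho)$ be the sum of the weights at node $\rho$. As in [1,2], we maintain
$$T(\rho)=\begin{cases}a(\rho),&\rho\text{ a leaf},\\ \tfrac12a(\rho)+\tfrac12T(\rho_L)T(\rho_R),&\rho\text{ with children }\rho_L,\rho_R.\end{cases}\tag{7}$$
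For an action $u$ at a node of depth $d$ with path $\rho_0,\dots,\rho_d$, we put
$$w(u)=2^{-\min(d+1,D)}\,a(u)\prod_{i=1}^dT(\text{sibling of }\rho_i).\tag{8}$$

Period $t$ consists of the following steps.

1. Invest in the actions $u\in U_t$ in proportion to $w(u)$.
2. Multiply $a(u)$ by $r_t(u)$ for $u\in U_t$, and refresh (7) on the current path.
3. Observe the next context. Form the shared, outgoing and incoming actions $\mathcal S=U_t\cap U_{t+1}$, $\mathcal O=U_t\setminus\mathcal S$ and $\mathcal I=U_{t+1}\setminus\mathcal S$. Record $p(u)=w(u)$ for $u\in\mathcal O$. If $\sum_u p(u)>0$, also record $q(v)=w(v)/\sum_{v'\in\mathcal I}w(v')$ for $v\in\mathcal I$.
4. Multiply $a(u)$ by $A_t(u,u)$ for $u\in\mathcal S$.
5. If $\sum_u p(u)>0$, multiply $a(u)$ by $\alpha(u)$ on $\mathcal O$ and $a(v)$ by $\beta(v)$ on $\mathcal I$, using one of the rules below.
6. Refresh (7) on both paths.

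*Rule 1 (Theorem 3).* Form the linear Fisher market in which good $u\in\mathcal O$ has supply $p(u)$, buyer $v\in\mathcal I$ has budget $q(v)$, and the utility per unit is $A_t(u,v)$. Let $\alpha$ be its equilibrium prices, and let $\beta(v)=\max_{u\in\mathcal O}A_t(u,v)/\alpha(u)$. The equilibrium allocation gives the transfers.

*Rule 2 (Theorems 4 and 5).* Let $h=\sum_{u\in\mathcal O}p(u)\hat b_u[t]$ and $\bar h=h/\mathbf 1^Th$. With $\epsilon_t=\epsilon/(t(t+1))$, maximize
$$\Psi(y)=\sum_{v\in\mathcal I}q(v)\ln\big(y^Tb_v[t+1]\big)\quad\text{over}\quad\mathcal C=\{y:\ y^T\bar h=1,\ 0\le y_i\le\lambda y_j\ \ \forall i,j\}\tag{9}$$
to within $\epsilon_t^2/(4\lambda^4)$. Let $\alpha(u)=y^T\hat b_u[t]$ and $\beta(v)=1/(y^Tb_v[t+1])$.

Nodes are stored only once visited. Evaluating (7) and (8) along a path takes $O(DM)$ operations.

## 3. Examples

In this section, we work through two examples with $m=2$, writing $e_1,e_2$ for the single-stock portfolios. Both examples, and both hardness proofs, use the following device. Number the leaves $1,\dots,2^D$, and assign $x$ to the leaf whose number is nearest to $(x_1+x_2)/2$. The observations
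$$x[t]=s_{t+1}\,\bar x[t],\qquad \bar x[t]\in\{(1,1),(2,0),(0,2)\},$$
then produce any prescribed contexts $s_1,s_2,\dots$. The scalars multiply every strategy's wealth by the same number, so we omit them.

In the first example, $D=1$, the two contexts alternate, and $\bar x[t]=(1,1)$. The root and the left leaf always propose $e_1$, and the right leaf always proposes $e_2$. No node trades along its own subsequence, so the algorithm in Appendix D of [1] keeps equal weights on the root and the current leaf. Its portfolio alternates between $e_1$ and $(1/2,1/2)$. By (1), each round trip multiplies its wealth by
$$\frac{2}{1+\lambda}\cdot\frac{1+\lambda}{2\lambda}=\frac1\lambda.$$
The root partition keeps wealth one, so the regret is at least $\lfloor(n-1)/2\rfloor\ln\lambda$. Our algorithm with Rule 1 keeps at least $\frac12+\frac12\lambda^{-(n-1)}$.

In the second example, two outgoing nodes hold $p_1$ dollars of stock 1 and $p_2$ dollars of stock 2. Two incoming nodes propose $e_1$ and $e_2$, with shares $q_1$ and $q_2$. The switching factor is $1$ between equal stocks and $1/\lambda$ otherwise. Put $\phi=q_1p_2/(q_2p_1)$.

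If $1/\lambda\le\phi\le\lambda$, the equilibrium prices are $\alpha(j)=q_j/p_j$. These nodes then trade nothing, and only their weights change. If $\phi>\lambda$, then $\alpha(1)=\lambda\alpha(2)$, and stock 1 is bought only until the ratio of the holdings reaches $q_1/(\lambda q_2)$. The remaining case is symmetric. The equilibrium thus produces a no-trade band without any tuning parameter.

## 4. Conclusions

In this paper, we showed that commissions make the context-tree mixture intractable but leave its guarantee efficiently attainable. One linear market equilibrium per period lets any tractable Bayesian mixture absorb switching costs that are known before each move. For proportional commissions, the complexity is nearly linear in the depth, and the regret against PCRPs has no penalty for region changes. Under a cryptographic assumption, this does not extend to threshold rebalancing. We leave open whether the logarithmic factor in the complexity of Theorem 4 can be removed.

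## Appendix A. Proof of Theorem 1

Approximating the size of a maximum cut within any factor below $17/16$ is NP-hard [23]. Given a graph $(V,E)$, take the least $D$ with $2^{D-1}\ge|V|$, and assign to each vertex $i$ its own node $\rho_i$ of depth $D-1$. We prescribe the contexts as in Section 3.

First visit every leaf once, with $\bar x=(2,0)$. Nodes of depth less than $D-1$ propose $e_2$, and all others propose $e_1$. This ruins every partition containing a node of depth less than $D-1$. The others have equal wealth and hold $e_1$. Each of them defines a cut, according to which nodes $\rho_i$ it splits, and every cut arises in this way.

From now on $\bar x=(1,1)$. For each of the two orientations $(i,j)$ of each edge, use three periods:

1. The context is below $\rho_i$. Node $\rho_i$ proposes $e_1$, and its child proposes $e_2$.
2. The context is below $\rho_j$. Node $\rho_j$ proposes $e_2$, and its child proposes $e_1$.
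3. All nodes propose $e_1$.

A partition that splits $\rho_j$ but not $\rho_i$ pays nothing. Every other surviving partition changes stocks exactly twice, with a factor $1/\lambda$ each time. Repeat the whole list $R$ times. Then $n=2^D+6R|E|$, and the surviving partitions satisfy
$$\ln W_n(\mathcal P)=c_0+2R\,\mathrm{cut}(\mathcal P)\ln\lambda$$
for a known constant $c_0$. Since $C(\mathcal P)\le2^D$, we also have
$$0\le\max_{\mathcal P}\ln W_n(\mathcal P)-\ln\bar W_n\le2^D\ln2.$$
Either approximation in the theorem therefore determines the maximum cut within
$$\frac{(n/1000)\ln\lambda+2^D\ln2}{2R\ln\lambda}=0.003|E|+O(2^D/R).$$
For a suitable $R=O(2^D)$, this is at most $0.005|E|$. The maximum cut is at least $|E|/2$, so the error is at most one percent. The instance has polynomial size. □

## Appendix B. Proof of Theorem 2 and construction of the algorithm

Given positive multipliers $\alpha_s$ on $U_s$ and $\beta_s$ on $U_{s+1}$ for $s<t$, define
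$$\Phi_t(P)=\pi(P)\prod_{s<t}r_s(P[s])\,\alpha_s(P[s])\,\beta_s(P[s+1]),$$
$$w_t(u)=\sum_{P:\,P[t]=u}\Phi_t(P),\qquad \mu_t(u,v)=r_t(u)\sum_{P:\,P[t]=u,\ P[t+1]=v}\Phi_t(P).$$
Note that $\mu_t$ does not depend on $\alpha_t$ or $\beta_t$. We have $\sum_uw_1(u)=1$ and
$$\sum_v\mu_t(u,v)=w_t(u)r_t(u),\qquad w_{t+1}(v)=\beta_t(v)\sum_u\alpha_t(u)\mu_t(u,v).\tag{10}$$

**Lemma 1.** *If $\alpha_t(u)\beta_t(v)\ge A_t(u,v)$ whenever $\mu_t(u,v)>0$, then $\sum_uw_n(u)r_n(u)\ge\sum_P\pi(P)W_n(P)$.*

*Proof.* Suppose $\pi(P)W_n(P)>0$. Then all gains of $P$ up to period $n$ are positive, so $\mu_t(P[t],P[t+1])>0$ for $t<n$. Comparing factors with (4) gives $\Phi_n(P)r_n(P[n])\ge\pi(P)W_n(P)$. This inequality is trivial for the other policies, and we sum over $P$. □

It remains to choose the multipliers so that the investor can pay for the stakes $w_t$. We drop the index $t$. Consider an exchange market with goods $u\in U_t$ and traders $v\in U_{t+1}$. Trader $v$ owns $\mu(u,v)$ units of good $u$ and has utility $A(u,v)$ per unit of it. An equilibrium consists of prices $\alpha>0$, best utilities per unit of money $\beta>0$, and an allocation $f\ge0$ such that
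$$\alpha(u)\beta(v)\ge A(u,v),\quad\text{with equality if }f(u,v)>0,\tag{11}$$
$$\sum_vf(u,v)=\sum_v\mu(u,v),\qquad \sum_u\alpha(u)f(u,v)=\sum_u\alpha(u)\mu(u,v).\tag{12}$$
That is, traders buy only their best goods, all goods are sold, and each trader spends the value of his endowment.

Since all utilities are positive, an equilibrium exists [15] and can be computed in a number of operations polynomial in the numbers of goods and traders [16, Theorem 3.1]. Goods with zero supply and traders with no endowment are removed first. Afterwards, such goods receive sufficiently high prices, and such traders receive nothing and a sufficiently large $\beta$.

Suppose the investor has staked $w_t$. By (10) and (12), the money on $u$ after period $t$ is exactly $\sum_vf(u,v)$. The investor moves $f(u,v)$ from $u$ to $v$. By (11), (12) and (10), the amount arriving at $v$ is
$$\sum_uf(u,v)A(u,v)=\beta(v)\sum_u\alpha(u)f(u,v)=\beta(v)\sum_u\alpha(u)\mu(u,v)=w_{t+1}(v).\tag{13}$$
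By induction the investor stakes $w_t$ in every period, and Lemma 1 gives the wealth bound.

To compute $\mu_t$, we feed the weighting routine the gains $g_s=\beta_{s-1}r_s\alpha_s$ for $s<t$, with $\beta_0=1$. A trial update with gain $\beta_{t-1}(u)r_t(u)$ at $u$ and zero elsewhere returns $\mu_t(u,\cdot)$. After $|U_t|$ trials, we solve the market and make the actual update with $g_t$. This completes the proof of Theorem 2. □

The equilibrium conditions are also necessary for such a scheme. Suppose $\alpha(u)\beta(v)\ge A(u,v)$ for all pairs, and some transfers $f$ use at most the available money and deliver at least $w_{t+1}$. Then, for each $v$,
$$\sum_u\alpha(u)\mu(u,v)\le\sum_u\frac{f(u,v)A(u,v)}{\beta(v)}\le\sum_u\alpha(u)f(u,v).$$
Summed over $v$, the right side is at most the left side. Equality therefore holds throughout, which gives (11) and (12).

Finally, exact arithmetic is not essential. Rounding the multipliers upward by a factor of at most $1+\eta_t$ preserves the hypothesis of Lemma 1, and raises no stake by more than a factor $(1+\eta_t)^2$. Scaling all stakes down accordingly costs at most $2\sum_t\eta_t$ in log wealth.

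## Appendix C. Proof of Theorem 3

We first allow any $M$. The steps of Section 2.5 apply the multipliers $\alpha_t(u)=A_t(u,u)$ and $\beta_t(u)=1$ on $\mathcal S$, and those of Step 5 elsewhere. The latter are taken to be one if Step 5 is skipped. Thus $a(u)$ is $1/M$ times the product of all gains and multipliers applied to $u$. At Step 1,
$$\Phi_t(P)=2^{-C(\mathcal P)}\prod_{u\in P}a(u).$$
By induction on the height of $\rho$, the value $T(\rho)$ is the sum of the corresponding products over all policies of the subtree at $\rho$. A policy containing $u$ splits all ancestors of its node and is unrestricted in the sibling subtrees. Hence (8) is the total weight of the policies containing $u$. It equals $w_t(u)$ at Step 1. At Step 3, it gives the row sums of $\mu_t$ on $\mathcal O$ and the column sums on $\mathcal I$.

If $P[t]\in\mathcal S$, then $P[t+1]=P[t]$. Otherwise $P$ splits every shared node, so $P[t]\in\mathcal O$ and $P[t+1]\in\mathcal I$. The weight of such a policy is a product of three freely chosen parts: one in each child subtree of the last shared node, and one outside them. The action $P[t]$ depends only on the first part, and $P[t+1]$ only on the second. Consequently, $\mu_t$ is supported on the diagonal of $\mathcal S\times\mathcal S$ and on $\mathcal O\times\mathcal I$, where it has rank at most one. This last block is zero if $\sum_up(u)=0$, and otherwise
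$$\mu_t(u,v)=p(u)q(v),\qquad u\in\mathcal O,\ v\in\mathcal I.\tag{14}$$

Money on a shared action stays there, which pays exactly for its new stake. On the block (14), normalize the prices so that $\sum_u\alpha(u)p(u)=1$. Conditions (11) and (12) then define the Fisher equilibrium of Rule 1, so (13) holds for $v\in\mathcal I$. Lemma 1 gives $\tilde W_n\ge\bar W_n$, and (5) follows from $C(\mathcal P)\le2K-1$.

For $M=1$ there are at most $2D$ buyers and goods in total. A linear Fisher market with $k$ buyers and goods can be solved in $O(k^4\ln k)$ operations [17]. □

## Appendix D. Proofs of Theorems 4 and 5

We use Rule 2, again with any $M$, and write $b_v=b_v[t+1]$. Each point of $\mathcal C$ is a positive multiple of a point of $Y$, and conversely. By (1),
$$\alpha(u)\beta(v)=\frac{y^T\hat b_u[t]}{y^Tb_v}\ge A_t(u,v),$$
so Lemma 1 applies. By (10) and (14), the incoming actions require the holdings
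$$\sum_{v\in\mathcal I}w_{t+1}(v)\,b_v=(y^Th)\sum_{v\in\mathcal I}\frac{q(v)\,b_v}{y^Tb_v}=(\mathbf 1^Th)\,\nabla\Psi(y).\tag{15}$$

We show that these holdings are almost affordable from the outgoing holdings $h$. All coordinates of points of $\mathcal C$ lie in $[1/\lambda,\lambda]$. For $y'\in\mathcal C$, put
$$\xi_v=\frac{y'^Tb_v}{y^Tb_v}-1\in(-1,\lambda^2],\qquad g=\sum_vq(v)\xi_v=y'^T\nabla\Psi(y)-1.$$
If $g>0$, take $s=g/(2\lambda^4)\le1/2$. Since $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$,
$$\Psi\big(y+s(y'-y)\big)-\Psi(y)=\sum_vq(v)\ln(1+s\xi_v)\ge sg-s^2\lambda^4=\frac{g^2}{4\lambda^4}.$$
The accuracy required in Rule 2 therefore gives $g\le\epsilon_t$. Since $y'^Th=\mathbf 1^Th$, the holdings (15), divided by $1+\epsilon_t$, are affordable from $h$.

Let $H_t=\sum_uw_t(u)b_u[t]$, so that our portfolio is $\tilde b[t]=H_t/\mathbf 1^TH_t$. If some $H_t$ vanishes, the weighted wealth is zero from then on, and any portfolio will do. Each shared action pays for its own trade. Adding the trades gives
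$$y'^TH_{t+1}\le(1+\epsilon_t)\,y'^T(H_t\circ x[t])\qquad\text{for all }y'\in Y.$$
By (1),
$$\kappa\big(\tilde b[t]\circ x[t],\tilde b[t+1]\big)\ge\frac{\mathbf 1^TH_{t+1}}{(1+\epsilon_t)\,\mathbf 1^TH_t}.$$
The product in (2) telescopes, and $\sum_t\epsilon_t=\epsilon$. With Lemma 1, we obtain
$$\tilde W_n\ge e^{-\epsilon}H_n^Tx[n]\ge e^{-\epsilon}\sum_P\pi(P)W_n(P).\tag{16}$$

For the complexity, consider a convex body in $\mathbb R^d$ lying between balls of radii $R_1<R_2$, and a concave function on it bounded in absolute value by $G$. The ellipsoid method maximizes this function to within $\eta$ in $O(d^2\ln(2+(R_2/R_1)(1+G/\eta)))$ iterations [24, Theorem 2.4]. For $d=1$ we use bisection.

Within its hyperplane, $\mathcal C$ lies between the balls about $\mathbf 1$ of radii $(\lambda-1)/(\lambda+1)$ and $\sqrt m(\lambda-1)$, and $|\Psi|\le\ln\lambda$. Each iteration costs $O(mDM+m^2)$, so Rule 2 costs $O(m^3(DM+m)\ln(m\lambda t/\epsilon))$. Each value of $\kappa$ in Step 4 is the root of a piecewise linear equation with at most $m$ breakpoints, which fits within this bound.

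To obtain (5), halve the initial weights at the leaves of depth $D$. This changes $2^{-C(\mathcal P)}$ into $2^{-(2K-1)}$. The new weights sum to $Z_D$, where $Z_0=1/2$ and $Z_{d+1}=(1+Z_d^2)/2$. Induction gives $Z_d\le1-1/(d+2)$, because $1/k-1/(2k^2)\ge1/(k+1)$ for $k\ge1$. Hence $Z_D\le e^{-1/(D+2)}$. Applying (16) with $\epsilon=1/(D+2)$ and the prior $2^{-(2K-1)}/Z_D$ gives (5). This completes the proof of Theorem 4. □

For Theorem 5, we adapt the argument of [5]. Let $\epsilon=1$ and $N=m^2\lceil\lambda n_0+1\rceil$. The candidates at each node are the constant portfolios $b$ with $Nb\in\mathbb Z^m$. Thus $M=\binom{N+m-1}{m-1}=O(n_0^{m-1})$, which gives the stated complexity.

Fix $(B,\mathcal P)$. Let region $k$ be used in $n_k$ periods, and put $\delta_k=1/(\lambda n_k+1)$. Call a candidate $b'$ *good* for region $k$ if $b'\ge(1-\delta_k)b_k$ entrywise. The number of good candidates is $\binom{N'+m-1}{m-1}$, where
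$$N'=N-\sum_j\big\lceil(1-\delta_k)Nb_{k,j}\big\rceil\ge\delta_kN-m\ge\delta_kN(1-1/m).$$
Their fraction of all candidates is at least $(N'/N)^{m-1}\ge\delta_k^{m-1}/e$.

A good candidate has the form $(1-\delta_k)b_k+\delta_kb''$ with $b''\in\mathcal B$. For $n_k\ge1$ and $y\in Y$, it follows that
$$\frac{y^Tb'}{y^Tb_k}\le1+\delta_k(\lambda-1)\le(1-\delta_k)^{1-\lambda}.$$
In (1) and (2), the portfolio of each period appears in one numerator and in at most one denominator. Replacing every $b_k$ by a good candidate therefore multiplies the wealth by at least
$$\prod_{k:\,n_k\ge1}(1-\delta_k)^{\lambda n_k}\ge e^{-K}.$$
Keeping only these policies in (16) gives
$$\ln W_n(B,\mathcal P)-\ln\tilde W_n\le1+(2K-1)\ln2+2K+(m-1)\sum_{k=1}^K\ln(\lambda n_k+1).$$
The first three terms sum to at most $4K$. Since $\sum_kn_k=n$, concavity of the logarithm yields (6). □

## Appendix E. Proof of Theorem 6

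We make a thresholded partition evaluate $F_z$, storing the state of the branching program in its portfolio. Let $z\in\{0,1\}^k$, and add a constant bit $z_0=1$. Number the states $1,\dots,L$ in topological order, with $L\ge4$. State $1$ is the start, state $L-1$ outputs $0$, and state $L$ outputs $1$. For a known input $\omega$, a state that reads a bit of $\omega$ is treated as reading $z_0$, with both successors equal to the correct one. State $j$ is represented by $\theta=2^{-j}$.

Take a tree with nodes $\rho_0,\dots,\rho_k$ of equal depth, each having at least $L^2$ leaves below it. Assign targets and thresholds as follows.

- Below each $\rho_i$, for each $1\le j<l\le L$, a leaf $(i,j,l)$ has target $2^{-l}$ and threshold $2^{-j-1}$.
- Below $\rho_0$, a *reset* leaf has target $1/2$ and threshold $0$, and a *bet* leaf has target $1$ and threshold $1-2^{-L}$.
- All other nodes have threshold $2$, and so never trade.

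The description length $\ell$ is polynomial in $k$, and the tree does not depend on $z$. Let $\mathcal P_z$ be a partition that contains $\rho_i$ if $z_i=0$, and all leaves below $\rho_i$ if $z_i=1$.

Leaf $(i,j,l)$ moves state $j$ to state $l$, since $2^{-j}-2^{-l}\ge2^{-j-1}$. It leaves every state $j'>j$ unchanged, since $2^{-j'}$ and $2^{-l}$ both lie in $(0,2^{-j-1}]$.

For an input $\omega$, we present a block of $2L-2$ periods, with contexts prescribed as in Section 3.

1. Present the reset leaf.
2. For $j=1,\dots,L-2$, let state $j$ read $z_i$ and have successors $l_0$ and $l_1$. Present $(i,j,l_1)$ and then $(0,j,l_0)$.
3. Present the bet leaf, with $\bar x=(2,0)$ if $F_z(\omega)=1$ and $\bar x=(0,2)$ otherwise.

In the first two steps, $\bar x=(1,1)$. By induction, $\mathcal P_z$ is in a state at least $j$ when $j$ is processed. If it is in state $j$, it moves to $l_{z_i}$, and otherwise it stays. It therefore ends Step 2 in the correct output state. The bet leaf moves $2^{-L}$ to $1$ and leaves $2^{-(L-1)}$ unchanged. The gain in the last period is thus at least $2(1-2^{-(L-1)})\ge7/4$.

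The reset and the bet each retain at least a fraction $1/\lambda$ of the wealth. Every trade in Step 2 sells stock 1 and buys stock 2, so the minimum in (1) is always attained at $y=(1-c_{\rm sell},1+c_{\rm buy})$. These factors telescope to a product of at least $1/\lambda$. Each block therefore multiplies the wealth of $\mathcal P_z$ by at least $7/(4\lambda^3)>1.3$.

Suppose an algorithm as in the theorem exists. Choose $J$, polynomial in $k$, such that
$$J\ln1.3-\ell^a\big((2L-2)J\big)^{1-\delta}\ge\ln4.$$
Given an oracle for a Boolean function, generate the blocks for $J$ distinct inputs, using the oracle in Step 3. This does not require the key. Run the algorithm, and accept if its wealth computed without commissions is at least $4$.

If the oracle is $F_z$, we accept with probability at least $2/3$, since commissions only reduce wealth. If the oracle is a random function, each bet is on a fresh fair bit, so the wealth has expectation one. By Markov's inequality, we then accept with probability at most $1/4$. This polynomial-time test contradicts pseudorandomness. □

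## References

[1] S.S. Kozat, A.C. Singer, A.J. Bean, A tree-weighting approach to sequential decision problems with multiplicative loss, Signal Processing 91 (2011) 890–905.

[2] F.M.J. Willems, Y.M. Shtarkov, T.J. Tjalkens, The context-tree weighting method: basic properties, IEEE Transactions on Information Theory 41 (1995) 653–664.

[3] T. Cover, E. Ordentlich, Universal portfolios with side information, IEEE Transactions on Information Theory 42 (1996) 348–363.

[4] A. Bhatt, J.J. Ryu, Y.-H. Kim, On universal portfolios with continuous side information, in: AISTATS, 2023.

[5] A. Blum, A. Kalai, Universal portfolios with and without transaction costs, Machine Learning 35 (1999) 193–205.

[6] A.J. Bean, A.C. Singer, Universal switching and side information portfolios under transaction costs using factor graphs, IEEE Journal of Selected Topics in Signal Processing 6 (2012) 351–365.

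[7] G. Uziel, R. El-Yaniv, Online learning of commission avoidant portfolio ensembles, arXiv:1605.00788, 2016.

[8] N. Merhav, E. Ordentlich, G. Seroussi, M.J. Weinberger, On sequential strategies for loss functions with memory, IEEE Transactions on Information Theory 48 (2002) 1947–1958.

[9] E. Hazan, S. Kale, S. Shalev-Shwartz, Near-optimal algorithms for online matrix prediction, in: COLT, 2012.

[10] P. Christiano, Online local learning via semidefinite programming, in: STOC, 2014.

[11] M.J. Wainwright, T.S. Jaakkola, A.S. Willsky, MAP estimation via agreement on trees: message-passing and linear programming, IEEE Transactions on Information Theory 51 (2005) 3697–3717.

[12] E. Jouini, H. Kallal, Martingales and arbitrage in securities markets with transaction costs, Journal of Economic Theory 66 (1995) 178–197.

[13] J. Kallsen, J. Muhle-Karbe, On using shadow prices in portfolio optimization with transaction costs, Annals of Applied Probability 20 (2010) 1341–1358.

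[14] E. Eisenberg, D. Gale, Consensus of subjective probabilities: the pari-mutuel method, Annals of Mathematical Statistics 30 (1959) 165–168.

[15] D. Gale, The linear exchange model, Journal of Mathematical Economics 3 (1976) 205–209.

[16] J. Garg, L.A. Végh, A strongly polynomial algorithm for linear exchange markets, arXiv:1809.06266, 2018; also in: STOC, 2019.

[17] J.B. Orlin, Improved algorithms for computing Fisher's market clearing prices, in: STOC, 2010.

[18] M. Kearns, L. Valiant, Cryptographic limitations on learning Boolean formulae and finite automata, Journal of the ACM 41 (1994) 67–95.

[19] Y. Abbasi-Yadkori, P.L. Bartlett, V. Kanade, Y. Seldin, C. Szepesvári, Online learning in Markov decision processes with adversarially chosen transition probability distributions, in: NIPS, 2013.

[20] F.M.J. Willems, Y.M. Shtarkov, T.J. Tjalkens, Context weighting for general finite-context sources, IEEE Transactions on Information Theory 42 (1996) 1514–1520.

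[21] M. Naor, O. Reingold, Number-theoretic constructions of efficient pseudo-random functions, Journal of the ACM 51 (2004) 231–262.

[22] D.A. Barrington, Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹, Journal of Computer and System Sciences 38 (1989) 150–164.

[23] J. Håstad, Some optimal inapproximability results, Journal of the ACM 48 (2001) 798–859.

[24] S. Bubeck, Convex optimization: algorithms and complexity, Foundations and Trends in Machine Learning 8 (2015) 231–357.
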